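# Restarted Sketched Harmonic Arnoldi for Stieltjes Functions: Convergence without Ritz Value Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the restarted sketched harmonic Arnoldi method for $f(A)b$, where $f$ is a Stieltjes function and $A$ is positive real. The convergence theorem of Güttel, Liu, and Nyman assumes that one sketch embeds every restart space with small distortion, and that all sketched harmonic Ritz values lie in the right half-plane. We improve its rate and enlarge the admissible distortion to the first antieigenvalue of $A$, which is best possible. Reflecting misplaced Ritz values removes the assumption on their location and leads to an exact convergence criterion for every matrix and restart length. If a complex Gaussian sketch is redrawn in each cycle, neither assumption nor reflection is needed. With $s$ rows and restart length $m$, the asymptotic rate is then almost surely at most $\sqrt{s/(s-m)}$ times the worst-case GMRES factor. We also treat redrawn sparse sketches, and we show that a reused sketch of any fixed size can destroy geometric convergence.

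## 1. Introduction

Let $A\in\mathbb C^{N\times N}$ be positive real, that is, $\Re(x^*Ax)>0$ for all $x\neq0$. We study the approximation of $f(A)b$ for a Stieltjes function

$$
f(z)=\int_{(-\infty,0]}\frac{d\nu(t)}{z-t},\qquad \nu\ge0,\qquad \int\frac{d\nu(t)}{1-t}<\infty .
$$

Examples are $z^{-1}$, $z^{-1/2}$, and $\log(1+z)/z$.

For large $N$, Krylov methods are limited by the cost of their basis. *Restarting* [7, 11] keeps the basis short. Frommer, Güttel, and Schweitzer [12] proved that restarted harmonic Arnoldi converges in our setting for every restart length $m$, building on the analysis of shifted GMRES in [10]. *Sketching* [2, 6, 17] makes orthogonalization cheaper by taking inner products after multiplication by a matrix $S\in\mathbb C^{s\times N}$. It can also move Ritz values toward the singularities of $f$, which is a central difficulty in the analysis [17, 20].

Güttel, Liu, and Nyman [16] combine the two techniques in the restarted sketched harmonic Arnoldi (sHmArnoldi) method. Let $\mathcal E_k=\|A(f(A)b-f^{[k]})\|$ be the error after $k$ restarts. Their Theorem 5.4 states that

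$$
\mathcal E_k\le C\|b\|\,(C_\varepsilon\alpha_m)^{k+1},\qquad C_\varepsilon=\sqrt{\frac{1+\varepsilon}{1-\varepsilon}},
\tag{1.1}
$$

with $C$ and $\alpha_m<1$ as in Section 2. The bound requires the first two of the following hypotheses, and it gives convergence under the third.

- **(H1)** The sketch embeds the Krylov space of every cycle with distortion $\varepsilon$.
- **(H2)** All sketched harmonic Ritz values have positive real part.
- **(H3)** $C_\varepsilon\alpha_m<1$.

The sketch is reused in [16], so the spaces in (H1) depend on it, and oblivious embedding guarantees for dimension $m+1$ do not apply. For Hermitian positive definite $A$ with condition number $\kappa$, the sufficient condition for (H2) in [16, Section 5.3] is $\varepsilon<1/\kappa$. Even in a single cycle, this calls for about $m\kappa^2$ rows.

We address all three hypotheses. Let $\psi_m\le\alpha_m$ be the worst-case GMRES factor, and let $\mu$ be the first antieigenvalue of $A$.

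Our first group of results is deterministic (Theorems 4.1 and 4.2). For the method of [16], the factor $C_\varepsilon\alpha_m$ improves to $\psi_m/\sqrt{1-\varepsilon^2}$, and (H1) with $\varepsilon<\mu$ already gives convergence for every $m$. In the Hermitian case, the threshold rises from $1/\kappa$ to the optimal value $2\sqrt\kappa/(\kappa+1)$. If Ritz values in the left half-plane are reflected, (H2) can be dropped for every $\varepsilon<1$, and convergence is guaranteed exactly when $\varepsilon^2+\psi_m^2<1$. A simple fallback step gives convergence for arbitrary sketches. Neither device alters the iterates when (H1)–(H3) hold.

The second group concerns random sketches and assumes none of (H1)–(H3). It needs neither reflection nor the fallback step. With complex Gaussian sketches redrawn in each cycle, the method converges almost surely whenever $s>m/(1-\psi_m^2)$ (Theorem 5.2). In the Hermitian case, $s\ge m+\kappa/(4m)$ suffices. For redrawn sparse sign matrices, $m\sqrt\kappa+\kappa$ rows suffice up to a logarithmic factor (Theorem 5.3). Theorem 5.4 shows that reuse can fail for every sketch size.

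Several recent papers are related. Grigori et al. [13] recover the unsketched Ritz values by solving an $N\times m$ least-squares problem, whereas reflection needs no inner products of length $N$. Yuan and Wu [25] develop restarted randomized solvers for shifted systems. Zhou and Tisseur [26] find the law of first-order Ritz value perturbations under Gaussian sketching, and they localize individual sketched Ritz values of Hermitian matrices at a fixed step. We know of no earlier convergence theorem for the restarted method that goes beyond (1.1).

Section 2 puts the method in polynomial form, and Section 3 introduces reflection. Sections 4 and 5 contain the deterministic and the probabilistic analysis. Section 6 gives conclusions.

Throughout, arithmetic and quadrature are exact. We write $\langle x,y\rangle=y^*x$, $\langle x,y\rangle_S=\langle Sx,Sy\rangle$, and $\|x\|_S=\|Sx\|$. The open right half-plane is $\mathbb C_+$, the numerical range is $\mathcal W(\cdot)$, and $\mathcal K_j(A,r)=\operatorname{span}\{r,\dots,A^{j-1}r\}$. The polynomials of degree at most $m$ form $\mathcal P_m$, and those with $q(0)=1$ form $\mathcal P_m^1$. For $\varepsilon\in[0,1)$, we call $S$ an *$\varepsilon$-embedding* of a subspace if, for all $x,y$ in that subspace,

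$$
|\langle x,y\rangle-\langle x,y\rangle_S|\le\varepsilon\|x\|\|y\|.
$$

This is equivalent to $(1-\varepsilon)\|x\|^2\le\|Sx\|^2\le(1+\varepsilon)\|x\|^2$ on the subspace.

## 2. The restarted method in polynomial form

This section describes each cycle by a residual polynomial and determines which polynomials a sketch can produce. We use the constants

$$
\psi_m=\max_{\|r\|=1}\min_{q\in\mathcal P_m^1}\|q(A)r\|,\qquad
\mu=\min_{x\ne0}\frac{\Re\langle Ax,x\rangle}{\|Ax\|\|x\|},\qquad
\rho=\min_{x\neq0}\frac{\Re\langle Ax,x\rangle}{\|Ax\|^2}.
$$

The maximum is attained by upper semicontinuity. The number $\mu\in(0,1]$ is Gustafson's first antieigenvalue [14]. It satisfies $\mu\ge\rho/\|A^{-1}\|$, and the latter quantity is the threshold for (H2) in [16].

The constants in (1.1) are $C=\|A\|f(\rho\|A\|^2)$ and $\alpha_m=(1-\delta\delta')^{m/2}$, where $\delta$ and $\delta'$ are the distances from $0$ to $\mathcal W(A)$ and $\mathcal W(A^{-1})$. One minimal residual step multiplies $\|r\|^2$ by $1-|\langle Ar,r\rangle|^2/(\|Ar\|\|r\|)^2$. Taking $m$ such steps gives the classical bounds (cf. [23])

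$$
\psi_m\le\psi_1^m\le\min\{\alpha_m,\ (1-\mu^2)^{m/2}\}.
\tag{2.1}
$$

### 2.1. Restart polynomials and the error

For a cycle that starts from $r$, set $\mathcal K=\mathcal K_{m+1}(A,r)$ and $\mathcal Z=A\mathcal K_m(A,r)$. Assume for now that $\dim\mathcal K=m+1$. The cycle computes an Arnoldi-like decomposition

$$
AB_m=B_mH_m+b_{m+1}h_{m+1,m}e_m^\top ,
$$

where $H_m$ is upper Hessenberg and $b_1,\dots,b_j$ span $\mathcal K_j(A,r)$. Put $\eta_m=\prod_{j=1}^mh_{j+1,j}$. Every monic $\phi$ of degree $m$ satisfies [21, Lemma 2.1]

$$
\phi(A)b_1=B_m\phi(H_m)e_1+b_{m+1}\eta_m .
\tag{2.2}
$$

Hence the restart vector $b_{m+1}$ is a multiple of $q(A)r$, where $q$ is any nonzero multiple of the characteristic polynomial of $H_m$.

The sHmArnoldi method makes $b_{m+1}$ orthogonal to $\mathcal Z$ in the sketched inner product. Its normalized polynomial is therefore the sketched GMRES polynomial $q^S\in\mathcal P_m^1$, determined by

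$$
\langle q^S(A)r,z\rangle_S=0\qquad\text{for all }z\in\mathcal Z .
\tag{2.3}
$$

It exists and is unique when $S$ is injective on $\mathcal Z$, and its zeros are the sketched harmonic Ritz values. For $S=I$ we write $q^G$ for this polynomial and $g=q^G(A)r$ for the GMRES residual.

Conversely, any monic $\phi$ of degree $m$ can be imposed on a given decomposition. Set $c=-\phi(H_m)e_1/\eta_m$ and replace

$$
H_m\leftarrow H_m+c\,h_{m+1,m}e_m^\top,\qquad b_{m+1}\leftarrow b_{m+1}-B_mc .
\tag{2.4}
$$

This preserves the decomposition and $\eta_m$. By (2.2), the new characteristic polynomial $\chi$ satisfies $\chi(A)b_1=\phi(A)b_1$, so $\chi=\phi$. The update is Stewart's translation [24], with $c$ given by Ackermann's pole placement formula [1].

A polynomial of degree $j<m$ is imposed after truncating to $j$ columns, and $q\equiv1$ means that the cycle makes no progress. This description does not depend on how the basis is generated. It agrees with [16, Algorithm 4.4] whenever that algorithm does not break down.

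A restarted method is thus a rule for choosing $q_0,q_1,\ldots\in\mathcal P_m^1$. Put

$$
Q_k=q_0\cdots q_k,\qquad r^{[0]}=b,\qquad r^{[k+1]}=Q_k(A)b .
$$

The approximation $f^{[k]}$ is defined when $Q_k$ has no zero on the support of $\nu$. It is obtained by interpolating $f$ at the zeros of $Q_k$, and its error is [11], [16, Corollary 3.4]

$$
f(A)b-f^{[k]}=\int\frac{(A-tI)^{-1}r^{[k+1]}}{Q_k(t)}\,d\nu(t).
\tag{2.5}
$$

If $\dim\mathcal K\le m$ in some cycle, we use the normalized minimal polynomial of $r$, whose zeros lie in $\mathbb C_+$, and take $q_\ell\equiv1$ afterwards. The error is zero from that cycle on. When analyzing one cycle, we may therefore assume $\dim\mathcal K=m+1$, so that $g\ne0$.

The next estimate follows the argument of [12, Section 6].

**Lemma 2.1 (Error in terms of the residual).** *If $\inf_{t\le0}|Q_k(t)|>0$, then*

$$
\mathcal E_k\le \frac{C\,\|r^{[k+1]}\|}{\inf_{t\le0}|Q_k(t)|}.
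$$

*The infimum equals $1$ if no zero of $Q_k$ has negative real part.*

*Proof.* The definition of $\rho$ gives $\rho\|A\|\le1$. For $t\le0$,

$$
\|(A-tI)x\|^2\ge\Bigl(1+2\rho|t|+\frac{t^2}{\|A\|^2}\Bigr)\|Ax\|^2\ge\Bigl(\rho\|A\|+\frac{|t|}{\|A\|}\Bigr)^2\|Ax\|^2 .
$$

Thus $\|A(A-tI)^{-1}\|\le\|A\|/(\rho\|A\|^2-t)$, and (2.5) gives the bound. The last claim holds because $|1-t/\theta|\ge1$ when $t\le0$ and $\Re\theta\ge0$. ∎

### 2.2. The polynomials produced by an embedding

Sketched least squares is known to lose only a factor $1+O(\varepsilon^2)$ in the residual; see [8, Appendix C]. We need the exact factor and a converse.

**Lemma 2.2 (Attainable polynomials).** *A polynomial $q\in\mathcal P_m^1$ equals $q^S$ for some $\varepsilon$-embedding $S$ of $\mathcal K$ if and only if*

$$
\sqrt{1-\varepsilon^2}\,\|q(A)r\|\le\|g\|.
\tag{2.6}
$$

*In that case, $S$ can be chosen as an $\varepsilon$-embedding of $\mathbb C^N$.*

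*Proof.* Let $v=q(A)r$. The vector $d=v-g$ is the orthogonal projection of $v$ onto $\mathcal Z$, so (2.6) is equivalent to $\|d\|\le\varepsilon\|v\|$. If $q=q^S$, then (2.3) gives

$$
\|d\|^2=\langle v,d\rangle-\langle v,d\rangle_S\le\varepsilon\|v\|\|d\|.
$$

Conversely, suppose $\sigma=\|d\|/\|v\|\le\varepsilon$. The vectors $\sigma v$ and $-d$ have equal norms and a real inner product. Hence $\sigma Pv=-d$ for some Householder reflector $P$. The matrix $S=(I+\sigma P)^{1/2}$ is an $\varepsilon$-embedding of $\mathbb C^N$, and $S^*Sv=g$ is orthogonal to $\mathcal Z$. This is (2.3). ∎

Let $\mathbb L=\{t:\Re t\le0\}\cup\{\infty\}$, a compact subset of the Riemann sphere.

**Lemma 2.3 (Zeros and relative perturbations).**

1. *If $S$ is an $\varepsilon$-embedding of $\mathcal K$ with $\varepsilon<\mu$, then $q^S$ has degree $m$ and all its zeros lie in $\mathbb C_+$. The reciprocals of the zeros of $q^G$ lie in $\mathcal W(A^{-1})$.*
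2. *If $p\in\mathcal P_m$ and $p(0)=0$, then*
$$
\max_{t\in\mathbb L}\Bigl|\frac{p(t)}{q^G(t)}\Bigr|\le\frac{\|p(A)r\|}{\mu\|g\|}.
\tag{2.7}
$$

*Proof.* Every nonzero $x\in\mathcal K_m(A,r)$ satisfies

$$
\Re\langle x,Ax\rangle_S\ge(\mu-\varepsilon)\|x\|\|Ax\|>0 .
$$

If $\deg q^S<m$, the choice $x=q^S(A)r$ contradicts (2.3). If $q^S(\theta)=0$, then $q^S(A)r=x-Ax/\theta$ for a nonzero $x\in\mathcal K_m(A,r)$. Taking $z=Ax$ in (2.3) gives $1/\theta=\langle x,Ax\rangle_S/\|Ax\|_S^2$, which proves part 1.

For part 2, scale $p\neq0$ so that $\|p(A)r\|=\mu\|g\|$. For every complex $c$ with $|c|\le1$,

$$
\|(q^G+cp)(A)r\|^2\le(1+\mu^2)\|g\|^2 .
$$

Thus $q^G+cp$ satisfies (2.6) with $\varepsilon=\mu/\sqrt{1+\mu^2}<\mu$. By Lemma 2.2 and part 1, it has no zero with $\Re t\le0$. Since $c$ is arbitrary, $|p(t)|<|q^G(t)|$ there. Continuity covers $t=\infty$. ∎

## 3. Reflection of sketched harmonic Ritz values

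For $q(z)=\prod_j(1-z/\theta_j)$, define $\widetilde q$ by replacing every $\theta_j$ with $\Re\theta_j<0$ by $-\overline{\theta_j}$. Mirroring unstable poles is a familiar device in rational fitting [15]. In our setting it never increases the Euclidean residual, for the same reason that the Cayley transform of a positive real matrix is a contraction.

**Lemma 3.1 (Reflection does not increase the residual).** *For all $q\in\mathcal P_m^1$ and all $r$, we have $\|\widetilde q(A)r\|\le\|q(A)r\|$.*

*Proof.* For $\Re\theta<0$ and any $x$,

$$
\|(I-A/\theta)x\|^2-\|(I+A/\overline\theta)x\|^2=-4\,\Re(1/\theta)\,\Re\langle Ax,x\rangle\ge0 .
$$

The factors of $q(A)$ commute, so we can replace them one at a time. ∎

Implementing the reflection through (2.4) costs $O(m^3+Nm)$ operations and no products with $A$. By comparison, sketched orthogonalization costs $O(Nm^2)$ per cycle.

We also use the one-step minimal residual polynomial $q^{\rm MR}(z)=1-z\langle r,Ar\rangle/\|Ar\|^2$, whose zero lies in $\mathbb C_+$. Put $\sigma(r)=\|q^{\rm MR}(A)r\|/\|r\|\le\psi_1$.

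**Algorithm 3.2 (Three variants of restarted sHmArnoldi).** In cycle $\ell$, let $r=r^{[\ell]}$ and $S=S^{[\ell]}$, and choose $q_\ell$ as follows.

- *Plain:* $q_\ell=q^S$.
- *Reflected:* $q_\ell=\widetilde{q^S}$.
- *Safeguarded:* $q_\ell=\widetilde{q^S}$ if $S$ is injective on $\mathcal Z$ and $\|\widetilde{q^S}(A)r\|\le\frac12(1+\sigma(r)^2)\|r\|$. Otherwise, $q_\ell=q^{\rm MR}$.

The plain variant with a single sketch is the method of [16]. The safeguard adds $O(N)$ operations per cycle.

## 4. Convergence analysis for arbitrary embeddings

In this section, the sketches $S^{[\ell]}$ may coincide or depend on the iterates.

### 4.1. The convergence bound

**Theorem 4.1 (Convergence of restarted sHmArnoldi).** *Let $A$ be positive real, let $f$ be a Stieltjes function, and let $m\ge1$. Suppose that $S^{[\ell]}$ is an $\varepsilon$-embedding of $\mathcal K_{m+1}(A,r^{[\ell]})$ for $0\le\ell\le k$.*

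1. *The reflected and safeguarded approximations are defined and satisfy*
$$
\mathcal E_k\le C\|b\|\,\gamma^{k+1},\qquad \gamma=\frac{\psi_m}{\sqrt{1-\varepsilon^2}}\le\frac{C_\varepsilon\alpha_m}{1+\varepsilon}.
\tag{4.1}
$$
2. *The plain variant satisfies (4.1) under (H2). If $\varepsilon<\mu$, then (H2) holds and $\gamma<1$.*
3. *Under (H2) and (H3), the three variants produce the same iterates.*

*Moreover, with no assumption on the sketches, the safeguarded variant satisfies*

$$
\mathcal E_k\le C\|b\|\Bigl(\frac{1+\psi_1^2}{2}\Bigr)^{k+1}.
\tag{4.2}
$$

*Proof.* In each cycle, Lemmas 3.1 and 2.2 give

$$
\|\widetilde{q^S}(A)r\|\le\|q^S(A)r\|\le\frac{\|g\|}{\sqrt{1-\varepsilon^2}}\le\gamma\|r\|.
$$

If the safeguard rejects $\widetilde{q^S}$, it substitutes a shorter residual, because $\sigma\le(1+\sigma^2)/2$. Neither variant in part 1 uses a zero with negative real part, so Lemma 2.1 yields (4.1).

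For any sketch, a safeguarded cycle multiplies the residual norm by at most $(1+\psi_1^2)/2$. This gives (4.2) in the same way.

Under (H2), reflection changes nothing, so the plain variant satisfies (4.1). If $\varepsilon<\mu$, Lemma 2.3 gives (H2), and (2.1) gives $\psi_m^2\le1-\mu^2<1-\varepsilon^2$. This proves part 2.

For part 3, it remains to show that the safeguard accepts $q^S$. Let $\beta=\|g\|/\|r\|$. Then $\beta\le\sigma(r)$, and (H3) gives $\beta\le\alpha_m<1/C_\varepsilon\le1$. Since $x+1/x$ decreases on $(0,1]$,

$$
\frac{\|q^S(A)r\|}{\|r\|}\le\frac{\beta}{\sqrt{1-\varepsilon^2}}=\frac\beta2\Bigl(C_\varepsilon+\frac1{C_\varepsilon}\Bigr)\le\frac\beta2\Bigl(\frac1\beta+\beta\Bigr)\le\frac{1+\sigma(r)^2}2 .
$$

The test is therefore passed. ∎

### 4.2. Sharpness of the thresholds

Theorem 4.1 gives convergence of the reflected variant for $\varepsilon^2+\psi_m^2<1$, and of the plain variant for $\varepsilon<\mu$. Neither threshold can be raised.

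**Theorem 4.2 (Sharpness).** *Let $m\ge1$ and $\varepsilon\in[0,1)$.*

1. *Let $A$ be any positive real matrix with $\varepsilon^2+\psi_m^2\ge1$. There are $b\neq0$ and an $\varepsilon$-embedding $S$ of $\mathbb C^N$ with which the plain and reflected variants give $f^{[k]}=0$ for all $k$.*
2. *Let $A$ be Hermitian positive definite with at least $m+1$ distinct eigenvalues, and let $\varepsilon>\mu=2\sqrt\kappa/(\kappa+1)$. There are $b$ and $t_0<0$ such that, for $f(z)=(z-t_0)^{-1/2}$, the error $\mathcal E_0$ of the plain variant is unbounded as $S$ ranges over the $\varepsilon$-embeddings.*

*Proof.* For part 1, let $b$ attain $\psi_m$. Then $q\equiv1$ satisfies (2.6). With the sketch from Lemma 2.2, every cycle starts from $b$ and returns $q\equiv1$.

For part 2, the value of $\mu$ is given by the Kantorovich inequality. Choose eigenvalues $\lambda_0<\dots<\lambda_m$, including the two extreme ones, with unit eigenvectors $u_j$. The vector $x=\sqrt{\lambda_m}\,u_0+\sqrt{\lambda_0}\,u_m$ attains $\mu$, so

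$$
\min_{\omega\in\mathbb C}\|x-\omega Ax\|=\sqrt{1-\mu^2}\,\|x\|.
$$

Let $w(z)=\prod_{j=1}^{m-1}(1-z/\lambda_j)$. Choose $y\in\operatorname{span}\{u_0,u_m\}$ with $w(A)y=x$, and put $b_M=y+M\sum_{j=1}^{m-1}u_j$. The GMRES polynomial $q_M$ and residual $g_M$ for $b_M$ satisfy

$$
\|g_M\|^2=\|q_M(A)y\|^2+M^2\sum_{j=1}^{m-1}|q_M(\lambda_j)|^2\le\|w(A)b_M\|^2=\|x\|^2 .
$$

As $M\to\infty$, the polynomials $q_M$ therefore stay bounded at $m+1$ distinct points, and each limit point has the form $(1-\omega z)w(z)$. Hence $\liminf_M\|g_M\|\ge\sqrt{1-\mu^2}\,\|x\|$. Since $\varepsilon>\mu$, we can fix $-t_0$ and $M$ so large that

$$
\sqrt{1-\varepsilon^2}\,\|x-Ax/t_0\|<\|g_M\|.
$$

Take $b=b_M$. By Lemma 2.2, $(1-z/\theta)w(z)$ is attainable for every $\theta$ near $t_0$. For nonreal $\theta$, the resulting approximation is

$$
f^{[0]}=p(A)b+\frac{f(\theta)-p(\theta)}{w(\theta)}\,x,
$$

where $p$ interpolates $f$ at $\lambda_1,\dots,\lambda_{m-1}$ (and $p=0$ if $m=1$). This is unbounded as $\theta\to t_0$. ∎

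For fixed $\kappa$ and $\varepsilon$, condition (H3) holds when $m$ is large. Part 2 thus also shows that (H2) cannot simply be deleted from the deterministic theorem for the plain variant.

## 5. Convergence analysis for random sketches

We now derive convergence from the distribution of the sketches. We call the sketches *redrawn* if $S^{[0]},S^{[1]},\dots$ are independent.

For one cycle, write

$$
d=q^S(A)r-g\in\mathcal Z,\qquad R(t)=\frac{q^S(t)}{q^G(t)}-1 .
$$

For fixed $r$ and $t\in\mathbb L$, the value $R(t)$ is a linear functional of $d$. By (2.7), this functional has norm at most $1/(\mu\|g\|)$.

### 5.1. Redrawn Gaussian sketches

With a Gaussian sketch, $|1+R(t)|$ can be arbitrarily small in a given cycle. We show that these losses average out over the cycles, simultaneously for all shifts. The starting point is a quantitative form of Jensen's formula.

**Lemma 5.1 (Small values of $1+X$).** *Let $X$ be a centered circular complex Gaussian variable of any variance, possibly zero. For $0<\tau\le\frac12$ and $0<a\le\frac14$,*

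$$
\mathbb P(|1+X|\le\tau)\le4\tau^2,\qquad \mathbb E\,|1+X|^{-2a}\le e^{5a^2}.
$$

*Proof.* We may assume that the variance is positive. The density at $z$ is at most $1/(\pi|z|^2)$, which is at most $4/\pi$ on the disk $|1+z|\le\tau$. This gives the first bound.

For $j\ge1$,

$$
\Bigl|\binom{-a}{j}\Bigr|=\frac aj\prod_{i=1}^{j-1}\Bigl(1+\frac ai\Bigr)\le\frac aj\,(ej)^{1/4}.
$$

For $0\le\varrho<1$, Parseval's identity therefore gives

$$
\frac1{2\pi}\int_0^{2\pi}|1+\varrho e^{i\varphi}|^{-2a}d\varphi=\sum_{j\ge0}\binom{-a}{j}^2\varrho^{2j}\le1+a^2\sqrt e\sum_{j\ge1}j^{-3/2}\le1+5a^2 .
$$

The same bound holds for $\varrho>1$, because $|1+\varrho e^{i\varphi}|=\varrho\,|1+\varrho^{-1}e^{i\varphi}|$. Conditioning on $|X|$ completes the proof. ∎

**Theorem 5.2 (Almost sure convergence).** *Let $A$ be positive real and let $f$ be a Stieltjes function. Let the sketches be redrawn, with $s\ge m+1$ rows and independent standard complex Gaussian entries. Put*

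$$
\gamma_s=\psi_m\sqrt{\frac{s}{s-m}} .
$$

*Almost surely, all approximations of the plain variant are defined, and for all sufficiently large $K=k+1$,*

$$
\mathcal E_k\le C\|b\|\,\gamma_s^{K}\,e^{7\sqrt{K\log K}} .
\tag{5.1}
$$

*In particular, $\limsup_k\mathcal E_k^{1/k}\le\gamma_s$. The reflected variant satisfies $\mathbb E\,\mathcal E_k^2\le C^2\|b\|^2\gamma_s^{2K}$ for every $k\geq0$.*

*Proof.* **Step 1: the residual.** We use the standard calculation for Gaussian sketched least squares [3, 9]. Condition on the earlier cycles, and let $U$ be an orthonormal basis of $\mathcal Z$. By (2.3),

$$
d=\|g\|\,U\xi,\qquad \xi=-(SU)^\dagger Sg/\|g\| .
$$

Since $g\perp\mathcal Z$, the factors $SU$ and $Sg/\|g\|$ are independent and standard Gaussian. The mean of the complex inverse Wishart distribution gives

$$
\mathbb E\|\xi\|^2=\mathbb E\operatorname{tr}\bigl((SU)^*SU\bigr)^{-1}=\frac m{s-m}.
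$$

As $\|q^S(A)r\|^2=\|g\|^2(1+\|\xi\|^2)$, iterated conditioning yields

$$
\mathbb E\|r^{[K]}\|^2\le\gamma_s^{2K}\|b\|^2 .
\tag{5.2}
$$

By Lemma 3.1, this also holds for the reflected variant, and Lemma 2.1 gives the last claim of the theorem.

From now on, consider the plain variant. Let $\xi_\ell$ and $R_\ell$ belong to cycle $\ell$, and set them to zero from exact termination on. Since $|q^G(t)|\ge1$ for $t\le0$,

$$
|Q_k(t)|\ge\Pi_K(t):=\prod_{\ell<K}|1+R_\ell(t)|\qquad(t\le0).
$$

**Step 2: one shift.** Fix $t\in[-\infty,0]$. Given the earlier cycles and $SU$, the variable $R_\ell(t)$ is a complex linear functional of $Sg$, so Lemma 5.1 applies to it. Hence $\mathbb E\,\Pi_K(t)^{-2a}\le e^{5a^2K}$.

Put $x_K=\sqrt{45K\log K}$ and $a=x_K/(5K)$, which is at most $\frac14$ for large $K$. Markov's inequality and Lemma 5.1 give

$$
\mathbb P\bigl(\Pi_K(t)\le e^{-x_K}\bigr)\le e^{-2ax_K+5a^2K}=K^{-9},\qquad
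\mathbb P\bigl(|1+R_\ell(t)|\le K^{-5}\bigr)\le4K^{-10}.
\tag{5.3}
$$

**Step 3: dependence on the shift.** Parametrize the shifts by $t(u)=-u/(1-u)$, $u\in[0,1]$. By Lemma 2.3, $R_\ell(t(u))=P(u)/D(u)$, where $P\in\mathcal P_m$ and

$$
D(u)=\prod_{j=1}^m(1-u+u\omega_j),\qquad \omega_j\in\mathcal W(A^{-1}).
$$

On $[0,1]$ we have $c_1\le|D|\le c_2$, with $c_1=\min\{1,\rho\}^m$ and $c_2=\max\{1,\|A^{-1}\|\}^m$. Also, $|P/D|\le\|\xi_\ell\|/\mu$ by (2.7).

Every $p\in\mathcal P_m$ satisfies Markov's polynomial inequality $\max_{[0,1]}|p'|\le2m^2\max_{[0,1]}|p|$. Applying it to $P$ and $D$ gives

$$
\Bigl|\frac{d}{du}R_\ell(t(u))\Bigr|\le L\|\xi_\ell\|,\qquad L=\frac{4m^2c_2}{\mu c_1}.
\tag{5.4}
$$

The constant $L$ is deterministic and independent of $\ell$.

**Step 4: all shifts.** Use the nodes $t_i=t(i/K^7)$, $0\le i\le K^7$. By (5.2), (5.3), union bounds, and the Borel–Cantelli lemma, the following hold almost surely for all large $K$, all $\ell<K$, and all $i$:

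$$
\|r^{[K]}\|\le K\gamma_s^K\|b\|,\qquad \Pi_K(t_i)>e^{-x_K},\qquad |1+R_\ell(t_i)|>K^{-5}.
$$

Since $\sum_\ell\mathbb P(\|\xi_\ell\|>\ell)<\infty$, we also have $\max_{\ell<K}\|\xi_\ell\|\le K$ for all large $K$, almost surely.

Given $t\le0$, choose the node $t_i$ nearest to it in the parameter $u$. By (5.4),

$$
|R_\ell(t)-R_\ell(t_i)|\le LK^{-6}\le\frac LK\,|1+R_\ell(t_i)|\qquad(\ell<K).
$$

Consequently, for all large $K$,

$$
\inf_{t\le0}|Q_k(t)|\ge(1-L/K)^K e^{-x_K}>0 .
$$

No $q_\ell$ can then vanish on $(-\infty,0]$, so all approximations are defined. Lemma 2.1 gives

$$
\mathcal E_k\le C\|b\|\,\gamma_s^K\,K(1-L/K)^{-K}e^{x_K},
$$

and (5.1) follows because $\sqrt{45}<7$. ∎

We have $\gamma_s<1$ exactly when $s>m/(1-\psi_m^2)$. By (2.1), it is enough that

$$
s\ge m+\mu^{-2},
$$

since then $\gamma_s^2\le(1-\mu^2)^m(1+m\mu^2)<1$. For Hermitian positive definite $A$ with $\kappa>1$, the Chebyshev bound gives $\psi_m^{-1}\ge T_m\bigl(\frac{\kappa+1}{\kappa-1}\bigr)>1+2m^2/\kappa$, so $s\ge m+\kappa/(4m)$ suffices. At the size $s=4m$ used in the experiments of [16], $\gamma_s$ exceeds $\psi_m$ by the factor $2/\sqrt3<1.16$.

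### 5.2. Redrawn oblivious embeddings

Real and sparse sketches lack the rotational symmetry used above. For them we prove that (H2) holds with high probability. Distortion of order $\mu$ is needed only on a small number of planes, and distortion of order $\sqrt\mu$ suffices on the Krylov space. The idea of controlling a few linear functionals of a sketched least-squares solution appears in [22].

**Theorem 5.3 (Convergence with oblivious embeddings).** *Let $A$ be positive real and let $f$ be a Stieltjes function. Fix $k\geq0$ and $\delta_{\rm fail}\in(0,1)$, and put $\delta_0=\delta_{\rm fail}/(2(k+1)(m+1)^2)$. Let the sketches be redrawn from a distribution with these two properties:*

- *any fixed subspace of dimension at most $m+1$ is embedded with distortion $\varepsilon_1=\sqrt\mu/3$ with probability at least $1-\delta_0$;*
- *any fixed subspace of dimension at most $2$ is embedded with distortion $\varepsilon_2=\mu/3$ with probability at least $1-\delta_0$.*

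*Then, with probability at least $1-\delta_{\rm fail}$, the plain variant satisfies (H2) in cycles $0,\dots,k$, and*

$$
\mathcal E_\ell\le C\|b\|\,\psi_m^{3(\ell+1)/4}\qquad(0\le\ell\le k).
$$

*Proof.* Condition on the earlier cycles. We first reduce $\mathbb L$ to finitely many points by a standard Fekete point argument (cf. [4]).

The functions $p/(q^G)^{m+1}$ with $p\in\mathcal P_{m(m+1)}$ are continuous on $\mathbb L$ and form a space of dimension $n=m^2+m+1$. Choose $t_1,\dots,t_n\in\mathbb L$ to maximize the modulus of the interpolation determinant of this space. These points do not depend on the current sketch. By Cramer's rule, the Lagrange functions are bounded by $1$ on $\mathbb L$. Since $R^{m+1}$ belongs to the space and $n\le2^{m+1}$,

$$
\max_{\mathbb L}|R|\le2\max_i|R(t_i)| .
\tag{5.5}
$$

Write $R(t_i)=\langle d,a_i\rangle$, where $a_i\in\mathcal Z$ depends only on $A$ and $r$, and $\|a_i\|\le1/(\mu\|g\|)$. Let $u_1,\dots,u_m$ be an orthonormal basis of $\mathcal Z$. Suppose that $S$ is an $\varepsilon_1$-embedding of $\mathcal K$ and an $\varepsilon_2$-embedding of every $\operatorname{span}\{g,a_i\}$ and $\operatorname{span}\{g,u_j\}$. This fails with probability at most $(1+n+m)\delta_0\le\delta_{\rm fail}/(k+1)$.

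By Lemma 2.2, $\|d\|\le\varepsilon_1\|g\|/\sqrt{1-\varepsilon_1^2}\le\frac98\varepsilon_1\|g\|$. We also have $\langle d,a_i\rangle_S=-\langle g,a_i\rangle_S$ by (2.3), and $\langle g,a_i\rangle=0$. Therefore

$$
|R(t_i)|\le(\varepsilon_2\|g\|+\varepsilon_1\|d\|)\,\|a_i\|\le\tfrac13+\tfrac18<\tfrac12 .
$$

By (5.5), $|R|<1$ on $\mathbb L$. Thus $q^S$ has degree $m$ and all its zeros lie in $\mathbb C_+$.

Expanding $d$ in the basis $u_j$ gives

$$
\tfrac23\|d\|^2\le\|d\|_S^2=|\langle g,d\rangle_S|\le\varepsilon_2\sqrt m\,\|g\|\|d\|,
$$

so $\|d\|^2\le m\mu^2\|g\|^2/4$. Since $\psi_m\le e^{-m\mu^2/2}$ by (2.1),

$$
\|q^S(A)r\|^2\le e^{m\mu^2/4}\,\psi_m^2\,\|r\|^2\le\psi_m^{3/2}\|r\|^2 .
$$

A union bound over the cycles and Lemma 2.1 finish the proof. ∎

A sparse sign matrix with $\zeta$ nonzeros per column is an $\varepsilon$-embedding of a fixed $j$-dimensional subspace with probability at least $1-\delta_0$, for suitable $s=O(\varepsilon^{-2}j\log(j/\delta_0))$ and $\zeta=O(\varepsilon^{-1}\log(j/\delta_0))$ [5]. Theorem 5.3 therefore applies with

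$$
s=O\bigl((m\mu^{-1}+\mu^{-2})\log(1/\delta_0)\bigr),\qquad \zeta=O\bigl(\mu^{-1}\log(1/\delta_0)\bigr).
$$

### 5.3. Reused sketches

The Krylov spaces of cycles $0,\dots,k$ all lie in $\mathcal K_{(k+1)m+1}(A,b)$, which does not depend on the sketch. An oblivious embedding for dimension $(k+1)m+1$ can therefore be reused for these cycles in Theorem 4.1. The next result shows that a sketch size depending only on $m$ and $\mu$ cannot in general cover all cycles. Linear sketches are known to be vulnerable to adaptively chosen inputs [18]. Here the matrix and vector are fixed in advance, and the iteration itself finds the bad input.

We consider real sketches with independent, identically distributed columns, such that two columns $s_1,s_2$ satisfy

$$
\tfrac12\|s_1\|\|s_2\|\le|s_1^\top s_2|<\|s_1\|\|s_2\|
\tag{5.6}
$$

with positive probability. This includes real Gaussian matrices with $s\ge2$. It also includes the sparse sign matrices [19] used in [16] whenever $2\le\zeta<s$, since two columns may share exactly $\zeta-1$ nonzero positions with equal signs.

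**Theorem 5.4 (Failure of a reused sketch).** *Fix such a column distribution, with any $s$, and fix $\delta_{\rm fail}\in(0,1)$. There are $N$, a vector $b\in\mathbb R^N$, and a real normal positive real matrix $A$ with $\mu\ge1/3$ and $\kappa\le3/\sqrt5$ for which the following holds. Run the plain variant with $m=1$, $f(z)=1/z$, and one reused sketch. With probability at least $1-\delta_{\rm fail}$, either some cycle is undefined or $\mathcal E_{k+1}/\mathcal E_k\to1$.*

*Proof.* **Step 1: the matrix.** Let $N=2n$, and identify each of the $n$ coordinate planes $V_j\subset\mathbb R^N$ with $\mathbb C$. Let $A$ act on $V_j$ as multiplication by $\lambda_j=1+\mathrm i\sqrt{x_j}$, where $x_j=4+4j/n$. Its symmetric part is $I$ and its singular values lie in $[\sqrt5,3]$. This gives the bounds on $\mu$ and $\kappa$.

Call $V_j$ *bad* if its two columns of $S$ satisfy (5.6). Choose $n$ so that a bad plane exists with probability greater than $1-\delta_{\rm fail}$.

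With $\Phi(v)=\langle v,Av\rangle_S$ and $\omega(v)=\Phi(v)/\|Av\|_S^2$, the iteration is

$$
r^{[k+1]}=r^{[k]}-\omega_kAr^{[k]},\qquad \omega_k=\omega(r^{[k]})\in\mathbb R .
$$

Here $\mathcal E_k=\|r^{[k+1]}\|\neq0$, so it suffices to show that $\omega_k\to0$ whenever all cycles are defined.

**Step 2: a bad plane.** Let $V_j$ be bad, and let $G$ be the Gram matrix of its two columns. The matrix of the quadratic form $\Phi$ on $V_j$ has determinant

$$
(1+x_j)\det G-\tfrac14x_j(\operatorname{tr}G)^2\le G_{11}G_{22}\bigl(\tfrac34(1+x_j)-x_j\bigr)<0 .
$$

Hence there are $y_\pm\in V_j$ with $\pm\Phi(y_\pm)>0$.

For $SAv\ne0$, $\omega=\omega(v)$, and $u\in[0,1]$, expansion gives $\Phi(v-u\omega Av)=\omega\,\Theta(v,u)$, where

$$
\Theta(v,u)=(1-u)\|Av\|_S^2-u\,\langle v-u\omega Av,A^2v\rangle_S .
$$

For nonzero $v\in V_j$, substituting $A^2v=2Av-(1+x_j)v$ yields

$$
\Theta(v,u)=(1-u)\bigl[\|Av-uv\|_S^2+u(1+x_j-u)\|v\|_S^2\bigr]+u^2(1+x_j)\|v-\omega Av\|_S^2 .
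$$

This is positive, because $S$ is injective on $V_j$ and $A$ has no real eigenvalue.

Let $v_j$ denote the component of $v$ in $V_j$. By compactness and homogeneity, the cone $\mathcal C_j=\{v\ne0:\|v-v_j\|\le\tau\|v_j\|\}$ has two properties for all small $\tau>0$:

- **(a)** $SAv\ne0$ and $\Theta(v,u)>0$ for all $v\in\mathcal C_j$ and $u\in[0,1]$;
- **(b)** there are two lines $\mathbb Ry_\pm\subset V_j$ such that $\pm\Phi(v)>0$ whenever $v\in\mathcal C_j$ and $v_j\in\mathbb Ry_\pm$.

The event that some $j$ satisfies (a) and (b) grows as $\tau$ decreases. We can therefore fix a deterministic $\tau$ for which it has probability at least $1-\delta_{\rm fail}$. We work on this event and fix such a $j$.

**Step 3: the starting vector.** Choose $L\ge5$ with $2/(e^{L/2}-1)\le\tau^2/2$. Choose $b$ with components satisfying $\|b_i\|^2/\|b_{i+1}\|^2=\exp(16^iL)$. This choice depends on neither $S$ nor $j$. Define

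$$
F_k(x)=\sum_{\ell<k}\log\bigl((1-\omega_\ell)^2+\omega_\ell^2x\bigr),\qquad T_k=\frac4nF_k'(x_j).
$$

Then $\|r_i^{[k]}\|^2=\|b_i\|^2e^{F_k(x_i)}$. Termwise comparison shows that $F_k'$ varies by at most a factor $2$ on $[4,8]$. Hence

$$
\frac{T_k}2-16^iL\le\log\frac{\|r^{[k]}_{i+1}\|^2}{\|r^{[k]}_i\|^2}\le2T_k-16^iL .
$$

Suppose that $T_k$ lies in the interval $J=[3\cdot16^{j-1}L,\ 4\cdot16^{j-1}L]$. The logarithm is then at least $L/2$ for $i<j$ and at most $-L/2$ for $i\ge j$. Summing two geometric series gives

$$
\|r^{[k]}-r_j^{[k]}\|^2\le\tfrac12\tau^2\|r_j^{[k]}\|^2 .
$$

For real $\omega$, we have $|1-\omega\lambda_i|^2\le2|1-\omega\lambda_j|^2$. Thus the whole segment from $r^{[k]}$ to $r^{[k+1]}$ lies in $\mathcal C_j$ whenever $T_k\in J$.

**Step 4: $T_k$ is bounded.** Let $\varphi_k=\arg(1-\omega_k\lambda_j)\in(-\pi,\pi)$ be the angle through which the $j$-th component turns in cycle $k$. Then

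$$
0\le T_{k+1}-T_k=\frac4n\,\frac{\omega_k^2}{|1-\omega_k\lambda_j|^2}=\frac{4\sin^2\varphi_k}{nx_j}\le\min\{1,|\varphi_k|\}.
\tag{5.7}
$$

Suppose that $T_k$ is unbounded. Then no $\omega_k$ vanishes, since otherwise the iteration would be stationary from that cycle on. As $T_0=0$, the indices with $T_k\in J$ form a nonempty range $k_1,\dots,k_2$, and

$$
\sum_{k=k_1}^{k_2}|\varphi_k|\ge T_{k_2+1}-T_{k_1}\ge L-1>\pi .
$$

By (a), $\Phi$ has constant sign along the polygonal path from $r^{[k_1]}$ to $r^{[k_2+1]}$. The corresponding $\omega_k$ thus share one sign, and so do the $\varphi_k$. The $j$-th component therefore turns through more than $\pi$ and meets both lines $\mathbb Ry_\pm$ while the path stays in $\mathcal C_j$. This contradicts (b).

Hence $T_k$ is bounded, and the increments in (5.7) tend to zero. Since $|1-\omega_k\lambda_j|\le1+3|\omega_k|$, it follows that $\omega_k\to0$. ∎

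By Theorem 4.1, on this event (H1) fails in some cycle for every $\varepsilon<1/3$, however large $s$ is. The safeguarded variant still converges geometrically with the same sketch, by (4.2). The example needs a large $N$ and a strongly graded $b$, so it is consistent with the good practical behavior reported in [16].

## 6. Conclusions

We have strengthened the convergence theorem for restarted sHmArnoldi in its rate and in its hypotheses. Under the embedding assumption alone, the method converges for $\varepsilon<\mu$, and its reflected variant converges for $\varepsilon^2+\psi_m^2<1$. Both thresholds are sharp. Redrawing the sketch removes the embedding assumption. For complex Gaussian sketches, misplaced Ritz values then cost only a subexponential factor, and $m+\mu^{-2}$ rows always suffice.

It remains open whether redrawn sparse sketches also admit a size of order $m+\mu^{-2}$ up to logarithms. We have not analyzed rounding errors in the update (2.4), or the quadrature effort needed when an unreflected Ritz value lies near the support of $\nu$.
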